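\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\HMV}{\mathsf{HMV}}
\newcommand{\ODAMV}{\mathsf{ODAMV}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Att}{\mathsf{Att}}

\title{Simpler Algorithm and Hardness for Dynamic Attention Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is the operation through which the tokens of a large language model exchange information. It maps $Q,K,V\in\R^{n\times d}$ to $D^{-1}AV$, where $A=\exp(QK^\top)$ and $D=\diag(A\one_n)$. The problem of maintaining this matrix while entries of $K$ and $V$ change was introduced in [van den Brand, Song and Zhou, arXiv 2023, ICML 2024], together with a data structure and a matching conditional lower bound. We give short, self-contained proofs of both.
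\begin{itemize}
\item For $a\in(0,1]$ and $d=O(n)$, we obtain amortized update time $O(n^{\omega(1,1,a)-a})$ and worst-case time $O(n^a)$ per queried entry. One list with one invariant replaces the three lists of the original data structure. Updates to $V$ need no laziness, and their cost drops to $O(n)$ in the worst case.
\item We reduce hinted matrix vector multiplication to dynamic attention by adding one token, after which the answer is the sign of the output. The original gadget for controlling $D$, and the computation of $D$, are no longer needed.
\end{itemize}
\end{abstract}

\section{Introduction}

Large language models are built from attention layers \cite{vsp+17}. In such a layer, each of $n$ tokens has a query, a key and a value in $\R^d$. A token compares its query with all the keys and receives a weighted average of the values. We use the formulation of \cite{zhdk23,as23}.

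\begin{definition}[Static attention]
For $Q,K,V\in\R^{n\times d}$, let
\[
A:=\exp(QK^\top),\qquad D:=\diag(A\one_n),\qquad \Att(Q,K,V):=D^{-1}AV,
\]
where $\exp$ acts on each entry separately.
\end{definition}

Changing one entry of $K$ can change all $nd$ entries of the output. Van den Brand, Song and Zhou \cite{bsz23} asked how quickly such changes can be processed if the output is read one entry at a time. They named the problem online diagonal-based normalized attention matrix vector multiplication.

\begin{definition}[$\ODAMV(n,d)$, \cite{bsz23}]
A data structure for $\ODAMV(n,d)$ has the following operations, where $i\in[n]$, $j\in[d]$ and $\delta\in\R$.
\begin{enumerate}
\item \textsc{Init}$(Q,K,V)$ receives the three $n\times d$ matrices.
\item \textsc{UpdateK}$(i,j,\delta)$ adds $\delta$ to $K_{i,j}$, and \textsc{UpdateV}$(i,j,\delta)$ adds $\delta$ to $V_{i,j}$.
\item \textsc{Query}$(i,j)$ returns the current value of $\Att(Q,K,V)_{i,j}$.
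\end{enumerate}
\end{definition}

\subsection{Our Results}

Our first result is a simpler proof of the main theorem of \cite{bsz23} (their Theorem~4.1).\footnote{Their statement says that \textsc{UpdateK} changes $Q$. This is a misprint for $K$, as their pseudocode and Definition~1.2 show. All numbering and comparisons here refer to the arXiv version of April 2023. The proceedings version may differ in detail.} Write $\Tmat(p,q,r)$ for the cost of a $p\times q$ by $q\times r$ matrix product.

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:upper}]
For $a\in(0,1]$ and $d=O(n)$, attention can be maintained in $O(n^2)$ space with $O(\Tmat(n,n^a,n)/n^a)$ amortized time per key update, $O(n)$ time per value update, and $O(n^a)$ time per query.
\end{theorem}

In \cite{bsz23}, value updates have the same amortized bound as key updates. That bound is at least $n$, so our statement contains theirs.

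Our second result is a simpler proof of their lower bound (their Lemma~5.9), which is based on the hinted matrix vector multiplication ($\HMV$) conjecture of \cite{bns19}.

\begin{lemma}[Lower bound, informal version of Lemma~\ref{lem:lower}]
If the $\HMV$ conjecture holds at $\tau\in(0,1]$, then no data structure with polynomial initialization time improves both the update time $\Tmat(n,n^\tau,d)/n^\tau$ and the query time $n^\tau$ by a polynomial factor. As in \cite{bsz23}, the hard instances have $d=n$.
\end{lemma}

Neither proof uses a lemma of \cite{bsz23} or a data structure as a black box. The only outside facts needed are standard properties of $\Tmat$.

\subsection{Related Work}

\paragraph{Static Attention Computation}
Zandieh, Han, Daliri and Karbasi \cite{zhdk23} approximate attention through kernel density estimation. Alman and Song \cite{as23} show how the complexity of approximation depends on the size of the entries. Saha, Xu, Ye and Yu \cite[Appendix~A.1]{sxyy26} simulate unnormalized attention by padding the input and dividing one output by another. Our extra token serves a similar purpose, but its value is chosen so that no division is required.

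\paragraph{Dynamic Maintenance}
The idea of logging rank-one updates and applying them in batches by rectangular matrix multiplication is due to Demetrescu and Italiano \cite{di00}; see also Sankowski \cite{s04}. It was brought to attention in \cite{bsz23}, the work closest to ours, from which we also take the rank-one formula for a key update. Hedegaard, Bakhtiarnia and Iosifidis \cite{hbi22} maintain $AV$ and $A\one_n$ separately over a sliding window, in $O(nd)$ time per token, and we use the same separation. Sharir and Anandkumar \cite{sa23} use related corrections for edited documents.

\paragraph{Hinted Matrix Vector Multiplication}
Alman and Vassilevska Williams \cite[Theorems~3 and~4]{av26} refuted the hinted conjectures of \cite{bns19} for $\tau<0.1204$, and noted that this affects the lower bound of \cite{bsz23}. Majdoddin \cite{m26} extends the range to $\tau<0.172$. An assumption made for all $\tau$ at once would therefore be vacuous, so we treat each $\tau$ separately. The reduction itself is unconditional and works for every $\tau\in(0,1]$. We make no claim about the values of $\tau$ at which the conjecture is true.

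\paragraph{Roadmap}
Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:tech} explains which parts of the earlier proofs we remove. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the complete proofs of the upper and lower bounds.

\section{Preliminary}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $\one_n$ for the all-ones vector, and $\circ$ for the entry-wise product. Row $i$ and column $j$ of a matrix $M$ are $M_{i,*}$ and $M_{*,j}$.

As in \cite{bsz23}, real arithmetic and $\exp$ have unit cost. Amortized update time $u$ means that, for every $t$, the first $t$ updates take at most $tu$ time in total. Dimensions are rounded up to integers, and $\omega(1,1,\tau)$ is defined by $n^{\omega(1,1,\tau)}=\Tmat(n,n,n^\tau)$. (Allowing the usual factor $n^{o(1)}$ in this definition only replaces $\epsilon$ by $\epsilon/2$ in Section~\ref{sec:lower}.)

\begin{fact}[Standard]\label{fac:mm}
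Matrix multiplication has the following properties.
\begin{itemize}
\item Part 1. $\Tmat(p,q,r)\ge pr$. The function $\Tmat$ is monotone, and scaling its arguments by constants changes it by at most a constant factor.
\item Part 2. Permuting the arguments of $\Tmat$ changes it by at most a constant factor \cite{hm73,bs83}.
\item Part 3. When all dimensions are $O(n)$, fast matrix multiplication, run depth first, uses $O(n^2)$ space.
\end{itemize}
\end{fact}

\section{Technique Overview}\label{sec:tech}

\subsection{Algorithm}

The data structure of \cite{bsz23} postpones changes to $AV$, to $D^{-1}$ and to $V$, each in its own list, and is analyzed in seven lemmas. Since both factors of $AV$ have pending changes, the query and the rebuild must each account for all of
\[
(A+\Delta_A)(V+\Delta_V)=AV+\Delta_AV+A\Delta_V+\Delta_A\Delta_V .
\]
This is easy to get wrong. In the April 2023 version, the query omits $\Delta_AV$ and the rebuild omits the terms containing $\Delta_V$, although both omissions can be repaired.

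We avoid this expansion. The budget for an update is at least $n$, so any change to $O(n)$ numbers can be made immediately. That includes the effect of a key update on $A$ and $D$. It also includes the \emph{entire} effect of a value update, which changes one column of $AV$. The only thing left to postpone is the rank-one change of $AV$ caused by a key update.

Accordingly, we do not store a snapshot of $AV$ from the last rebuild. We store the current $AV$ minus the postponed terms. Each term is computed from the current $A$ and $V$, so there are no cross terms, and correctness can be checked one update at a time.

\subsection{Hardness}

The $\HMV$ problem asks for a column of a Boolean product $MPV$. We keep the encoding $Q=M$, $K^\top=P$ of \cite{bsz23}, and their observation that $MPV$ has the same support as
\[
\exp(MP)V-\one_n\one_n^\top V .
\]
Their reduction subtracts after the query. The query is normalized, so the reduction has to know $D$. To make $D$ predictable, it doubles the dimension, places the complement of $M$ next to $M$, and duplicates $P$. It then evaluates the row sums, treating $P$ as diagonal.

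We put the subtraction inside the instance. A token with key $0$ has unnormalized weight $1$ in every row. If its value is $-\one_n^\top V$, then the numerator of attention is exactly the matrix displayed above. Dividing by $D$ does not change its support, so all we use about $D$ is that it is positive. This works for every $P$.

\section{Main Upper Bound}\label{sec:upper}

We state the theorem, the algorithm and its invariant. Sections~\ref{sec:init}--\ref{sec:recompute} then check the operations in turn.

\begin{theorem}[Main algorithm]\label{thm:upper}
Let $a\in(0,1]$ and $d=O(n)$. Algorithm~\ref{alg:main} solves $\ODAMV(n,d)$ in $O(n^2)$ space, with the following running times.
\begin{itemize}
\item \textsc{Init}: $O(\Tmat(n,d,n))$.
\item \textsc{UpdateK}: $O(\Tmat(n,n^a,n)/n^a)$, amortized.
\item \textsc{UpdateV}: $O(n)$ in the worst case.
\item \textsc{Query}: $O(n^a)$ in the worst case.
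\end{itemize}
\end{theorem}

\begin{algorithm}[!ht]
\caption{Dynamic attention with one list}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Init}{$Q,K,V$}
  \State Store $Q$ and $V$
  \State $A\gets\exp(QK^\top)$, \quad $s\gets A\one_n$, \quad $C\gets AV$, \quad $L\gets$ empty list
\EndProcedure
\Procedure{UpdateV}{$i,j,\delta$}
  \State $V_{i,j}\gets V_{i,j}+\delta$, \quad $C_{*,j}\gets C_{*,j}+\delta A_{*,i}$
\EndProcedure
\Procedure{UpdateK}{$i,j,\delta$}
  \State $x\gets A_{*,i}\circ(\exp(\delta Q_{*,j})-\one_n)$, \quad $y\gets$ a copy of $(V_{i,*})^\top$
  \State $A_{*,i}\gets A_{*,i}+x$, \quad $s\gets s+x$, \quad append $(x,y)$ to $L$
  \If{$|L|=\lceil n^a\rceil$}
    \State $C\gets C+\sum_{(x,y)\in L}xy^\top$, \quad $L\gets$ empty list \label{line:recompute} \Comment{One matrix product}
  \EndIf
\EndProcedure
\Procedure{Query}{$i,j$}
  \State \Return $\bigl(C_{i,j}+\sum_{(x,y)\in L}x_iy_j\bigr)/s_i$
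\EndProcedure
\end{algorithmic}
\end{algorithm}

We show that after every operation, for the current $K$ and $V$,
\begin{equation}\label{eq:inv}
A=\exp(QK^\top),\qquad s=A\one_n,\qquad AV=C+\sum_{(x,y)\in L}xy^\top .
\end{equation}

\subsection{Initialization}\label{sec:init}

\textsc{Init} establishes Eq.~\eqref{eq:inv}. It takes $\Tmat(n,d,n)+\Tmat(n,n,d)+O(n^2)$ time, which is $O(\Tmat(n,d,n))$ by Fact~\ref{fac:mm}.

\subsection{Update}

Adding $\delta$ to $V_{i,j}$ leaves $A$ unchanged and adds $\delta A_{*,i}$ to column $j$ of $AV$. \textsc{UpdateV} adds the same vector to column $j$ of $C$, so it preserves Eq.~\eqref{eq:inv}.

Adding $\delta$ to $K_{i,j}$ adds $\delta Q_{*,j}$ to column $i$ of $QK^\top$. It therefore adds $x$ to column $i$ of $A$, adds $x$ to $A\one_n$, and adds $xV_{i,*}=xy^\top$ to $AV$. \textsc{UpdateK} records exactly these three changes, and Line~\ref{line:recompute} only moves terms from the sum into $C$. So Eq.~\eqref{eq:inv} is again preserved.

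Apart from Line~\ref{line:recompute}, either update takes $O(n+d)=O(n)$ time.

\subsection{Query}

By Eq.~\eqref{eq:inv}, \textsc{Query} returns $(AV)_{i,j}/(A\one_n)_i=\Att(Q,K,V)_{i,j}$. It takes $O(1+|L|)=O(n^a)$ time.

\subsection{Re-compute}\label{sec:recompute}

Let $m=\lceil n^a\rceil\le n$. The sum in Line~\ref{line:recompute} equals $XY^\top$, where the columns of $X\in\R^{n\times m}$ and $Y\in\R^{d\times m}$ are the listed vectors $x$ and $y$. The line thus takes $O(\Tmat(n,n^a,n))$ time. It runs $\lfloor t/m\rfloor$ times during the first $t$ key updates, so their amortized time is
\[
O\bigl(n+\Tmat(n,n^a,n)/n^a\bigr)=O\bigl(\Tmat(n,n^a,n)/n^a\bigr),
\]
where we used $\Tmat(n,n^a,n)\ge n^2\ge n^{1+a}$. Finally, the stored matrices, the list and the matrix products each need $O(n^2)$ space. This proves Theorem~\ref{thm:upper}. \qed

\begin{remark}
As noted in \cite[Remark~4.2]{bsz23}, the standard background rebuild makes the update time worst case. Here it works as follows. Let \textsc{UpdateV} add its vector to a separate matrix $E$, initially zero, instead of to $C$. When the list is full, set it aside and start a new one. Compute $C+XY^\top$ in a spare array, spreading the work evenly over the next $m$ key updates. Then let that array replace $C$, and discard the old list. A query adds up the contributions of $C$, $E$ and at most two lists.
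\end{remark}

\section{Main Lower Bound}\label{sec:lower}

Section~\ref{sec:hmv} recalls the hinted problem, and Section~\ref{sec:reduction} gives the reduction.

\subsection{Hardness from Previous Work}\label{sec:hmv}

We use the problem of \cite{bns19} in the form stated in \cite{bsz23}.

\begin{definition}[$\HMV$ with parameter $\tau\in(0,1{]}$]
The input arrives in three phases.
\begin{enumerate}
\item Matrices $M,V\in\{0,1\}^{n\times n}$ arrive.
\item A matrix $P\in\{0,1\}^{n\times n}$ arrives, as a list of its at most $n^\tau$ ones.
\item An index $i\in[n]$ arrives, and the algorithm must output column $i$ of the Boolean product $MPV$.
\end{enumerate}
\end{definition}

\begin{conjecture}[$\HMV$ conjecture at $\tau$]\label{con:hmv}
There is no $\epsilon>0$ for which an algorithm can take polynomial time in Phase~1, $O(n^{\omega(1,1,\tau)-\epsilon})$ time in Phase~2, and $O(n^{1+\tau-\epsilon})$ time in Phase~3.
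\end{conjecture}

\subsection{Online Normalized Attention Matrix Vector Multiplication}\label{sec:reduction}

\begin{lemma}\label{lem:lower}
Let $\tau\in(0,1]$ and $\epsilon>0$. If Conjecture~\ref{con:hmv} holds at $\tau$, then no data structure for $\ODAMV(n,d)$, even one restricted to $d=n$ and to updates of $K$, has all of
\begin{itemize}
\item initialization time $n^{O(1)}$,
\item amortized update time $O(\Tmat(n,n^\tau,d)/n^{\tau+\epsilon})$,
\item worst-case query time $O(n^{\tau-\epsilon})$.
\end{itemize}
\end{lemma}

\begin{proof}
We use such a data structure to solve $\HMV$. Products below are over $\R$ unless called Boolean.

\textbf{Phase 1.} In polynomial time, initialize the data structure on the $(n+1)\times(n+1)$ matrices
\[
\wt Q=\begin{bmatrix}M&0\\0&0\end{bmatrix},\qquad
\wt K=0,\qquad
\wt V=\begin{bmatrix}V&0\\-\one_n^\top V&0\end{bmatrix}.
\]

\textbf{Phase 2.} Call \textsc{UpdateK}$(k,\ell,1)$ for each entry $P_{\ell,k}=1$. By Fact~\ref{fac:mm}, these at most $n^\tau$ updates take $O(\Tmat(n,n^\tau,n)/n^{\epsilon})=O(n^{\omega(1,1,\tau)-\epsilon})$ time. Now $\wt Q\wt K^\top$ is $MP$ padded with a zero row and a zero column.

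\textbf{Phase 3.} Call \textsc{Query}$(j,i)$ for every $j\in[n]$, in $O(n^{1+\tau-\epsilon})$ total time. With $\wt D=\diag(\exp(\wt Q\wt K^\top)\one_{n+1})$, the $j$-th answer is
\begin{equation}\label{eq:sign}
\Att(\wt Q,\wt K,\wt V)_{j,i}
=\frac{1}{\wt D_{j,j}}\sum_{k=1}^n\bigl(e^{(MP)_{j,k}}-1\bigr)V_{k,i},
\end{equation}
because token $n+1$ has weight $e^0=1$ and value $-\sum_{k=1}^n V_{k,i}$ in column $i$. Every summand is nonnegative and $\wt D_{j,j}>0$. Hence the answer is positive exactly when some $k$ has $(MP)_{j,k}>0$ and $V_{k,i}=1$, that is, when entry $(j,i)$ of the Boolean product $MPV$ is $1$. The signs of the answers form the required column, which contradicts Conjecture~\ref{con:hmv}.
\end{proof}

\begin{remark}
The same proof has two further consequences.
\begin{itemize}
\item Deleting the factor $1/\wt D_{j,j}$ from Eq.~\eqref{eq:sign} gives the lower bound for unnormalized attention, which is proved separately in \cite[Lemma~5.5]{bsz23}.
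\item Exact answers are not needed. Let $N=n+1$, and make the updates with $\delta=1/n$. All entries of $\wt Q\wt K^\top$ then lie in $[0,1]$, so $\wt D_{j,j}\le eN$, while each positive summand is at least $e^{1/n}-1\ge 1/n$. Every answer is thus zero or greater than $1/(3N^2)$. So the lemma also holds if queries on instances of size $N$ may have additive error $1/(6N^2)$.
\end{itemize}
\end{remark}

\begin{thebibliography}{ZHDK23}

\bibitem[AS23]{as23}
Josh Alman and Zhao Song.
\newblock Fast attention requires bounded entries.
\newblock In {\em NeurIPS}, 2023.

\bibitem[AV26]{av26}
Josh Alman and Virginia Vassilevska Williams.
\newblock Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
\newblock arXiv:2610.06783, 2026.

\bibitem[BNS19]{bns19}
Jan van den Brand, Danupon Nanongkai, and Thatchaphol Saranurak.
\newblock Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds.
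\newblock In {\em FOCS}, pages 456--480, 2019.

\bibitem[BS83]{bs83}
Walter Baur and Volker Strassen.
\newblock The complexity of partial derivatives.
\newblock {\em Theoretical Computer Science}, 22(3):317--330, 1983.

\bibitem[BSZ23]{bsz23}
Jan van den Brand, Zhao Song, and Tianyi Zhou.
\newblock Algorithm and hardness for dynamic attention maintenance in large language models.
\newblock arXiv:2304.02207, April 2023. Proceedings version in {\em ICML}, PMLR 235:49008--49028, 2024.

\bibitem[DI00]{di00}
Camil Demetrescu and Giuseppe F. Italiano.
\newblock Fully dynamic transitive closure: Breaking through the $O(n^2)$ barrier.
\newblock In {\em FOCS}, pages 381--389, 2000. See also arXiv:cs/0104001, Section~4.2.

\bibitem[HBI22]{hbi22}
Lukas Hedegaard, Arian Bakhtiarnia, and Alexandros Iosifidis.
\newblock Continual transformers: Redundancy-free attention for online inference.
\newblock arXiv:2201.06268, 2022.

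\bibitem[HM73]{hm73}
John Hopcroft and Jean Musinski.
\newblock Duality applied to the complexity of matrix multiplication and other bilinear forms.
\newblock {\em SIAM Journal on Computing}, 2(3):159--173, 1973.

\bibitem[Maj26]{m26}
Ruhollah Majdoddin.
\newblock Thin matrix products up to $D\le N^{0.172}$ and lossless reductions for 3SUM, Exact Triangle and APSP, with 3SUM over abelian groups and a dichotomy for coordinatewise problems.
\newblock arXiv:2610.17420, 2026.

\bibitem[SA23]{sa23}
Or Sharir and Anima Anandkumar.
\newblock Incrementally-computable neural networks: Efficient inference for dynamic inputs.
\newblock arXiv:2307.14988, 2023.

\bibitem[San04]{s04}
Piotr Sankowski.
\newblock Dynamic transitive closure via dynamic matrix inverse.
\newblock In {\em FOCS}, pages 509--517, 2004.

\bibitem[SXYY26]{sxyy26}
Barna Saha, Yinzhan Xu, Christopher Ye, and Hantao Yu.
\newblock On the computational hardness of transformers.
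\newblock arXiv:2603.11332, 2026.

\bibitem[VSP$^+$17]{vsp+17}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin.
\newblock Attention is all you need.
\newblock In {\em NeurIPS}, 2017.

\bibitem[ZHDK23]{zhdk23}
Amir Zandieh, Insu Han, Majid Daliri, and Amin Karbasi.
\newblock KDEformer: Accelerating transformers via kernel density estimation.
\newblock In {\em ICML}, 2023.

\end{thebibliography}

\end{document}
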